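# Selective MPC for Every Function: Exact Computation with Pure Differentially Private Input Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure multi-party computation (MPC) normally reveals the sizes of its inputs. Random padding hides them only with approximate differential privacy (DP), while truncation sacrifices correctness. Selective MPC, due to Humphries et al., achieves pure DP without losing data, but only for statistics derived from sums. We determine when the same guarantee is achievable for every function. With $\ell$ semi-honest parties, of which $c$ may collude, it is achievable unconditionally if and only if $c<\ell/3$. More generally, the adversary structure must satisfy the condition $Q^3$, which is usually associated with malicious adversaries. With a non-colluding helper, or with oblivious transfer, the threshold is $c<\ell/2$. Our protocol supports any $\epsilon>0$, never errs, and needs no bound on the input sizes. As an application, we extend selective MPC to arbitrary key-value statistics without exceeding its published leakage bound.

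## 1 Introduction

The size of a dataset can be sensitive: an observer who knows all other records learns from it whether one more person participated. A common remedy in MPC is to add a random number of dummy records [2, 3]. However, a padded size is an upper bound on the true size, and a certain upper bound is incompatible with pure DP. Two-sided noise restores pure DP, but a negative noise value forces real records to be discarded.

Humphries, Akhavan Mahdavi, Veitch, and Kerschbaum [1] found a way around this conflict. Their selective MPC protocol shares each key-value pair among a random subset of the computation nodes. No node can rule out records that it did not receive, yet the nodes together hold everything. The authors note that this restricts the protocol to statistics obtained by first adding up the shares.

There is a natural reason to expect such a restriction. A node can compress its part of a sum into one field element. To count distinct values or compare two datasets, nodes must exchange an amount of data that grows with the input. Those who perform the computation would then seem to learn an upper bound on its size. We therefore ask:

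> *Can every function be computed exactly with pure DP leakage, and how much collusion can be tolerated?*

We show that it can, by selecting at random who *computes*. Several committees attempt the computation, each with room for a random number of records. Some committee always has enough room. No coalition can be sure that it belongs to a successful committee, since there may be another that it cannot see. The result is collected without identifying which attempts succeeded.

Our contributions are the following.

- A protocol for every function and every $\epsilon>0$, with perfect correctness and pure DP views, for any $Q^3$ adversary structure (Theorem 7.1).
- A matching impossibility result for every other structure and every finite $\epsilon$ (Corollary 9.2).
- The corresponding characterization, by $Q^2$, when message contents need only computational protection (Theorems 7.2 and 9.3).
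- An extension of [1] to all statistics, for every collusion threshold at which its leakage bound is finite (Theorem 7.3).

| Setting | Sizes public [7, 8, 11] | Sizes pure DP (this work) |
|---|---|---|
| Unconditional | $c<\ell/2$ | $c<\ell/3$ |
| Unconditional, with a non-colluding helper | $c<\ell$ | $c<\ell/2$ |
| With oblivious transfer | $c<\ell$ | $c<\ell/2$ |

*Table 1: Tight semi-honest thresholds for computing every function exactly, without padding to a worst-case size.*

## 2 Preliminaries

### 2.1 Differential Privacy

A randomized algorithm $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(x)\in E]\le e^\epsilon\Pr[\mathcal M(x')\in E]$ for all neighbouring inputs $x,x'$ and all events $E$. The guarantee survives post-processing. For inputs that are $k$ neighbouring steps apart, the factor becomes $e^{k\epsilon}$.

### 2.2 Secret Sharing

An *adversary structure* on a set $P$ of parties is a family $\mathcal Z$ of coalitions, closed under taking subsets, with $P\notin\mathcal Z$. It is $Q^k$ if no $k$ of its sets cover $P$ [8]. Let $W\le 2^{|P|}$ be the number of its maximal sets.

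Fix a prime field $\mathbb F$ with $2^{|P|}<|\mathbb F|<2^{|P|+1}$, and a linear secret sharing scheme for $\mathcal Z$ over $\mathbb F$. The shares of a set in $\mathcal Z$ are independent of the secret. Every other set can reconstruct by solving a linear system. Let $s\ge|P|$ bound the total number of field elements in a sharing. Such a scheme always exists [12].

Two structures are of particular interest. Both have $s=O(\ell)$, using Shamir's scheme.

- The *threshold structure* has $\ell$ nodes, any $c$ of which may collude. It is $Q^3$ exactly when $\ell>3c$.
- The *helper structure* has one further party, which holds no data and may be corrupted only on its own. It is $Q^3$ exactly when $\ell>2c$.

### 2.3 Secure Multi-party Computation

We use two standard results for semi-honest parties.

**Fact 2.1** ([7, 9]). *Suppose that $K\subseteq P$ is not covered by two sets of $\mathcal Z$. Its members can evaluate any circuit over $\mathbb F$, including random gates and private outputs, with perfect correctness and perfect security against $C\cap K$ for all $C\in\mathcal Z$. A circuit of size $S$ and depth $D$ requires $S\cdot\mathrm{poly}(s)$ bits and $O(D)$ rounds.*

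**Fact 2.2** ([10]). *A formula of size $S$ over $\mathbb F$ has a perfect randomized encoding of degree three and size $\mathrm{poly}(S)$.*

Together, these let $K$ evaluate a formula on shared inputs in $O(1)$ rounds with $\mathrm{poly}(S,s)$ bits. To keep the output shared, the members add a shared uniform mask to the formula, open its encoding, and subtract the mask.

## 3 Problem Statement

### 3.1 Notation

Party $i$ holds a list $x_i$ of $n_i$ records, each of $w$ bits. We write $n=\max_i n_i$. Lengths are unbounded unless we specify a public cap $M$. Two inputs are neighbours if they differ by inserting or deleting one record.

The parties wish to compute a function $f$ of their lists, with values in $\{0,1\}^d\subseteq\mathbb F^d$. A *row* is either a record or a blank symbol. We write $f_L$ for the Boolean function that evaluates $f$ when each list is padded with blanks to $L$ rows.

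**Definition 3.1.** A protocol is *exact* if, with probability one, the parties finish with additive shares of $f(x)$ in a fixed finite abelian group. It is *$\epsilon$-private* if the view of every $C\in\mathcal Z$ is $\epsilon$-DP with respect to the records held outside $C$.

A view consists of inputs, coins, and received messages. The output shares can be sent to an analyst, or perturbed within MPC and published as in [1].

### 3.2 Assumptions

- **Trust model.** Parties are semi-honest and have independent private coins. They can sample exactly from the discrete distributions below.
- **Private channels.** Only the endpoints of a channel observe its messages or their lengths. This is the strong secure channel model of [6]. Likewise, [1] requires that a node cannot count the messages delivered to other nodes.
- **Synchronous rounds.** Parties observe round numbers, but not one another's computation time.

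We charge each nonempty message for a self-delimiting encoding of its contents, round, and endpoints. Thus, fewer than $2^{\beta+1}$ transcripts cost at most $\beta$ bits. The *traffic* of a coalition consists of the lengths, rounds, and endpoints of the messages it sends or receives. The traffic determines the cost of those messages.

### 3.3 System Architecture

The parties may be data owners, or computation nodes whose lists contain shares collected from clients. We first treat arbitrary lists. Section 7.3 attaches the data collection phase of [1], with its dummy generator serving as the helper.

## 4 Preliminary Solutions

**Full padding.** Given a cap $M$, all lists can be padded to $M$ rows. This is exact and leaks nothing, but it pays the worst-case cost on every input.

**Truncation.** Party $i$ can announce $\max\{0,2n_i+\xi\}$, where $\Pr[\xi=z]\propto e^{-\epsilon|z|/2}$ for $z\in\mathbb Z$, and pad or truncate its list to that length. Running Fact 2.1 is then $\epsilon$-private for any $Q^2$ structure. However, party $i$ may lose records, with probability at most $e^{-\epsilon n_i/2}$.

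**One hidden committee.** A party can reveal a padded length only to a random committee. A coalition that misses the committee learns nothing from this announcement. A coalition that meets it learns a certain upper bound.

The last attempt can be repaired by sending additional lengths, independent of the data, to other committees. Any length that a coalition sees might then be a dummy, with the real one sent elsewhere. It remains to compute correctly when the recipients cannot tell which lengths are real.

## 5 Protocol Description

Let $\mathcal Z$ be $Q^3$ and let $0<\epsilon\le1$. Set
$$\alpha=\frac{\epsilon}{4},\qquad \Delta=\left\lceil\frac2\alpha\ln\frac{4W}{\alpha}\right\rceil,\qquad \mu(L)=(1-e^{-\alpha})e^{-\alpha L}\quad(L=0,1,\dots).$$
A *ticket* is a pair $(O,L)$, where $O$ is a maximal set of $\mathcal Z$ and $L\ge0$ is an integer. Its *committee* is $P\setminus O$, so $O$ is the set of parties left out.

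### 5.1 Data Distribution Phase

**Protocol 1** (executed by each party $i$, with $\nu=n_i+1$).

1. Draw one *real ticket*. Its set $O$ is uniform, and its length is $\max\{\nu,\,2\nu+\Delta+\xi\}$, where $\Pr[\xi=z]\propto e^{-\alpha|z|}$ for $z\in\mathbb Z$.
2. Draw a $\mathrm{Poisson}(1)$ number of *dummy tickets*, each with a uniform set $O$ and a length drawn from $\mu$. All draws are independent. Let $\mathcal T_i$ be the set of all tickets drawn in steps 1 and 2, with duplicates removed.
3. Send each ticket in $\mathcal T_i$ to the members of its committee, in sorted order.
4. Extend $x_i$ by blank rows, and secret share each row once. Send party $j$ its shares of the first
$$L_{ij}=\max\{L:(O,L)\in\mathcal T_i,\ j\notin O\}$$
rows, where an empty maximum is zero.

The real ticket covers at least one blank row, which marks the end of the list.

### 5.2 Multi-party Computation Phase

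Each set $O$ that appears in a ticket defines one *session*. Its members are $K=P\setminus O$, and its *capacity* $\Lambda$ is the largest length of any ticket with that set. All members know $\Lambda$. A row is *readable* in the session if its position is at most $\Lambda$ and the members holding shares of it form a set outside $\mathcal Z$.

**Protocol 2.**

1. Run all sessions in parallel, using Facts 2.1 and 2.2. For each of the first $\Lambda$ rows of each list, every member inputs its share or a flag indicating that it has none.
2. A session *succeeds* if every list has a readable blank row. In this case, it reconstructs the lists and computes $(1,f(x))$. Otherwise, it computes $(0,0)$. All of this takes place within MPC, and the members receive only fresh additive shares of the resulting pair.
3. Each party adds the shares from all of its sessions.
4. Using Fact 2.1, all parties jointly divide the second component of the total by the first, and obtain fresh additive shares of the quotient.

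Fact 2.1 applies to each session: two coalitions covering $P\setminus O$ would, together with $O$, cover $P$.

**Correctness.** Every party holds shares of a prefix of each list. If a blank row is readable, so are all earlier rows. A successful session therefore reconstructs the complete input. If $V$ sessions succeed, step 3 yields shares of $(V,Vf(x))$. Since $V\le W<|\mathbb F|$, it suffices to prove $V\ge1$.

Let $(O^*,L^*)$ be the real ticket of a party with a longest list. The session for $O^*$ has capacity at least $n+1$. For any party $i$, let $O_i$ be the set in its real ticket. Every party in
$$P\setminus(O^*\cup O_i)$$
belongs to this session and holds shares of the first $n_i+1$ rows of list $i$. By $Q^3$, this set is not in $\mathcal Z$. Hence, every list has a readable blank row, and the session succeeds. ∎

### 5.3 Implementation Considerations

**Scheduling.** The round in which step 4 begins must not reveal the capacity of a hidden session. We therefore evaluate sessions in a number of rounds that is independent of $\Lambda$.

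First, all rows are tested and reconstructed in parallel by Gaussian elimination, with unreadable rows replaced by blanks. Each row needs a circuit of size $\mathrm{poly}(s,w)$. Next, the success flag and the bits of $f_\Lambda$ are evaluated as formulas, in $O(1)$ rounds. The flag is an AND of ORs, and every Boolean function has some formula. Finally, the result is multiplied by the flag.

**General circuits.** If a cap $M$ is available, each ticket length $L$ can be replaced by $\min\{L,M+1\}$, with duplicates removed again. This preserves correctness and only post-processes the tickets. Sessions can then use arbitrary circuits for $f_\Lambda$, with a common deadline determined by the greatest possible depth.

## 6 Privacy

A coalition $C$ receives a ticket $(O,L)$ exactly when $C\not\subseteq O$. Define
$$\mathcal T_i^C=\{(O,L)\in\mathcal T_i:C\not\subseteq O\},\qquad \mathrm{Leak}_C=(\mathcal T_i^C)_{i\notin C}.$$
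The full set $\mathcal T_i$ always contains an upper bound on $n_i$. Nevertheless, the part visible to any coalition satisfies pure DP.

**Theorem 6.1.** *For every $C\in\mathcal Z$ and $i\notin C$, the set $\mathcal T_i^C$ is $\epsilon$-DP with respect to changing $n_i$ by one.*

The proof is in Appendix A. The real ticket is hidden with probability at least $1/W$. Consequently, every observation is at least $1/W$ times as likely as it would be under dummies alone. This baseline absorbs the effect of forcing the real length to be at least $\nu$.

## 7 Security

### 7.1 Proof of Security

**Theorem 7.1.** *For every $Q^3$ structure, every $f$, and every $\epsilon\in(0,1]$, Protocols 1 and 2 are exact and $\epsilon$-private. Moreover, the view of each $C\in\mathcal Z$ can be perfectly simulated from its inputs and $\mathrm{Leak}_C$.*

The proof is in Appendix B. In particular, nothing about the contents of the honest parties' records is leaked.

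### 7.2 Extending to an Honest Majority

Cryptographic assumptions improve the threshold while the traffic remains pure DP.

**Theorem 7.2.** *Assume perfectly correct semi-honest oblivious transfer, and let $\mathcal Z$ be $Q^2$. Suppose that the cap $M$ and the circuits for $f$ have size polynomial in the security parameter. For every $\epsilon\in(0,1]$, there is an exact protocol in which each coalition's traffic is $\epsilon$-DP and its view is computationally simulatable from its inputs and $\mathrm{Leak}_C$. The cost is that of Theorem 8.1(b), up to a polynomial in the security parameter.*

The construction and proof are in Appendix B.

### 7.3 Extending Selective MPC

In [1], a client holds at most $\lambda$ key-value pairs. For each key, a dummy generator adds $z$ dummy pairs with probability $r(1-r)^z$. Each real or dummy pair is sent to an independent uniform set of $t=c+1$ nodes. These nodes see the key and additive shares of the value and of a flag marking real pairs. The leakage bound against $c$ nodes is
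$$\epsilon_L=\lambda\ln\max\left\{\frac1{1-r},\ \frac1\sigma+1-r\right\},\qquad \sigma=\binom{\ell-c}{t}\Big/\binom{\ell}{t}.$$
It is finite exactly when $\ell>2c$.

We need recipients to be able to match their shares, as input validation in [1] also does. Concretely, shares are labelled with their set of recipients, and the anonymous channel delivers each set's shares to its members in a common random order. The dummy generator is distinct from the operator of this channel.

**Theorem 7.3.** *Let $\ell>2c$. After this collection phase, the nodes and the dummy generator can exactly compute any statistic of the multiset of real pairs with values in $\{0,1\}^d$. Over both phases, the view of any $c$ nodes is user-level $\epsilon_L$-DP, as is the view of the dummy generator. If $\ell>3c$, the dummy generator need not take part in the computation.*

The proof is in Appendix C. No computational assumption is used.

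## 8 Evaluation

### 8.1 Our Protocol

There may be exponentially many possible committees, but the expected number of sessions is at most $2|P|$.

**Theorem 8.1.** *Fix a constant $k\ge1$.*

*(a) If each output bit of $f_L$ has a formula of size $S_0(L+1)^k$ for all $L$, the expected communication is $\mathrm{poly}(s,w,d,S_0,n,1/\epsilon)$.*

*(b) If there is a cap $M$ and $f_L$ has circuits of size $S_0(L+1)^k$, the expected communication is*
$$S_0(n+\Delta)^k\cdot\mathrm{poly}(s,w,d,\log(S_0M)).$$

*Proof.* A real ticket has length at most $2n+2+\Delta+|\xi|$. For constant $q$, the $q$th moments of $|\xi|$ and $\mu$ are $O(\alpha^{-q})$. Since $\Delta\ge1/\alpha$,
$$\mathbb E\sum_i\sum_{(O,L)\in\mathcal T_i}(L+1)^q=O\big(|P|(n+\Delta)^q\big).$$
Charge each session, and each prefix of shares, to a ticket that determines its length. By Section 5.3, a ticket of length $L$ is charged $\mathrm{poly}(s,w,d,S_0,L)$ in case (a). In case (b), it is charged $S_0(L+1)^k\,\mathrm{poly}(s,w,d,\log(S_0M))$, where the logarithm accounts for round numbers. The final division has size independent of the input. ∎

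For the threshold and helper structures, $s=O(\ell)$ and $\Delta=O((\ell+\log(1/\epsilon))/\epsilon)$, so the costs are polynomial in $\ell$.

### 8.2 Comparison with Other Work

Medians, modes, and distinct counts can be derived from sums by keeping a counter for every possible value, which requires $2^w$ counters. They can also be computed by comparisons and counting, and therefore have polynomial-size formulas. The same is true of matching and recombining the shares in Theorem 7.3. Our protocol thus computes them at a cost polynomial in $w$. Unlike one-sided padding [2, 3], it has $\delta=0$, and unlike truncation [4], it never loses a record.

## 9 Discussion

**Collusion limitations.** If $\mathcal Z$ is not $Q^3$, we can partition $P$ into $A,B,H\in\mathcal Z$, with $A$ and $B$ nonempty. Choose one party in $A$ and one in $B$. Write $(x,y)$ for the input in which they hold $x$ and $y$ and all other lists are empty. For the helper structure, we let $H$ consist of the helper.

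A *fooling family* is a set $X$ of lists of length $n$ for which some value $z$ satisfies $f(x,x)=z$ for all $x\in X$ and $f(x,y)\ne z$ for all distinct $x,y\in X$.

**Theorem 9.1.** *Consider an $\epsilon$-private protocol with output group $G$ and error probability at most $\gamma$ on every input in $X\times X$. When all lists are empty, each transcript of the channels between $H$ and $A\cup B$ has probability at most*
$$2|G|\,e^{3\epsilon n}\sqrt{\gamma+1/|X|}.$$

The proof is in Appendix D. Even on long inputs, $H$ must sometimes see what it sees on empty inputs. When this happens, $A$ and $B$ have to finish essentially alone, which their own privacy guarantees prevent.

**Corollary 9.2.** *Suppose that $\mathcal Z$ is not $Q^3$, let $\epsilon>0$, and let $w\ge18\epsilon$. No exact $\epsilon$-private protocol tests equality of two unbounded lists. With a cap $M$, the expected communication of any such protocol on empty inputs is at least $wM/8-(\log_2|G|+3)/2$.*

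*Proof.* All $2^{wn}$ lists of length $n$ form a fooling family. Since $e^{3\epsilon}\le2^{w/4}$, each transcript of $H$ has probability at most $2|G|2^{-wn/4}$ on empty inputs. If $n$ is unbounded, each of the countably many transcripts has probability zero, a contradiction.

With a cap, take $n=M$ and let $\beta$ be the expected communication. By Markov's inequality, the transcript costs at most $2\beta$ bits with probability at least $1/2$. Some transcript therefore has probability at least $2^{-2\beta-2}$. Comparing the two bounds gives the claim. ∎

The obstruction also applies to counting distinct records. Sorted lists of $M\le2^{w/2}$ distinct records form a fooling family of size $\binom{2^w}{M}\ge2^{wM/2}$. For $w\ge36\epsilon$, the same bound follows with $wM/16$ in place of $wM/8$.

Without $Q^2$, even the traffic cannot be protected, regardless of computational assumptions.

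**Theorem 9.3.** *Suppose that $H=\emptyset$. If an exact protocol has $\epsilon$-DP traffic for both $A$ and $B$, for any finite $\epsilon$, then it always communicates at least $\log_2(|X|/|G|)-1$ bits on empty inputs.*

Appendix D proves this. It also shows that $\epsilon>0$ cannot be replaced by $\epsilon=0$ in Theorem 7.1.

**The role of exactness.** The threshold $\ell/3$ concerns protocols that never err. For a protocol with expected communication $\beta$ on empty inputs, Theorem 9.1 gives
$$\gamma\ge2^{-4\beta-6}|G|^{-2}e^{-6\epsilon n}-1/|X|.$$
Truncation achieves $\gamma\le2e^{-\epsilon n/2}$ on the same inputs. Hence, for $\ell/3\le c<\ell/2$ and $w\ge18\epsilon$, the best error for equality decays as $e^{-\Theta(\epsilon n)}$. An application that tolerates this error can use truncation.

**Scope.** Our lower bounds concern parties holding arbitrary lists. They do not cover every client-server protocol, since clients could also supply correlated randomness. Our protocols do not protect against observers of wall-clock time or of traffic between honest parties. We have not implemented them, and we do not treat malicious parties.

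## 10 Related Work

**Differentially private leakage.** The closest work is [1]. We take from it the idea of combining random selection with dummies, and the use of shared flags. Mazloom and Gordon [3] and Case et al. [2] use one-sided padding with approximate DP. Ratliff and Vadhan [4] obtain pure DP running times for unbounded inputs by truncation, and prove that some error is necessary in their setting. Our lower bounds share their observation that a pure DP algorithm must sometimes behave as it does on an empty input.

Murakami et al. [15] obtain pure DP from subsampling and one-sided geometric dummies, and Appendix C uses the same elementary likelihood bounds. The use of a small probability of silence to absorb a boundary error in Theorem 6.1 resembles the counting protocol of Ghazi et al. [14]. Both of these protocols return noisy counts.

**Size-hiding computation.** Lindell et al. [5] study complete hiding of input sizes for two parties, and derive impossibility results from communication complexity. Theorem 9.3 adapts that approach to pure DP. Shinagawa et al. [6] characterize the multi-party case in which each size is either known to or hidden from each party. We are not aware of an earlier characterization for differentially private sizes.

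**Adversary structures and lower bounds.** Hirt and Maurer [8] show that $Q^2$ and $Q^3$ characterize perfect semi-honest and malicious MPC, respectively. Indexing committees by the coalition they exclude comes from replicated secret sharing [12]. The threshold $\ell>3c$ also arises with $c$ curious parties and $c$ additional crashes [13]. In our setting nobody crashes, but privacy forces the protocol occasionally to proceed almost without a given coalition. Theorem 9.1 combines this observation with the transcript bound of McGregor et al. [16] and the cut-and-paste identity of Bar-Yossef et al. [17].

## 11 Conclusion

Pure DP leakage without data loss is achievable for every function, so the guarantee of selective MPC extends well beyond sums. Its price is one additional coalition in the classical feasibility conditions. Unconditional protocols require $Q^3$ in place of $Q^2$, and protocols based on oblivious transfer require $Q^2$ in place of $Q^1$.

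## A Proof of Privacy

*Proof of Theorem 6.1.* Call a ticket $(O,L)$ visible if $C\not\subseteq O$. Some maximal set contains $C$, so the real ticket is invisible with a probability $\eta\ge1/W$ that does not depend on $\nu$.

Let $D$ be the set of visible dummy tickets. By Poisson splitting, each visible ticket of length $L$ belongs to $D$ independently, with probability
$$\rho_L=1-e^{-\mu(L)/W}\ge\frac{\mu(L)}{2W}.$$
Fix a finite set $Y$ of visible tickets. For a ticket $\tau\in Y$ of length $L$,
$$\Pr[D\cup\{\tau\}=Y]=\Pr[D=Y]+\Pr[D=Y\setminus\{\tau\}]=\frac{\Pr[D=Y]}{\rho_L}.$$
For a visible $\tau\notin Y$, this probability is zero. Let $\varphi_\nu$ be the mass function of the real length. Averaging over the real ticket gives
$$\Pr[\mathcal T_i^C=Y]=\Pr[D=Y]\,R_\nu,\qquad R_\nu=\eta+\sum_{(O,L)\in Y}\frac{\varphi_\nu(L)}{W\rho_L}.$$
The law of $D$ does not depend on $\nu$, so it suffices to compare $R_\nu$ and $R_{\nu'}$ for $|\nu-\nu'|=1$.

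Define $\tilde R_\nu$ by replacing $\varphi_\nu(L)$ with $\tilde\varphi_\nu(L)=\Pr[2\nu+\Delta+\xi=L]$. We have $\tilde\varphi_\nu\le e^{2\alpha}\tilde\varphi_{\nu'}$ pointwise, and hence
$$\tilde R_\nu\le e^{2\alpha}\tilde R_{\nu'}.\tag{1}$$

The functions $\varphi_\nu$ and $\tilde\varphi_\nu$ agree above $\nu$, and
$$\sum_{L=0}^{\nu}|\varphi_\nu(L)-\tilde\varphi_\nu(L)|\le2\Pr[\xi<-\nu-\Delta]\le2e^{-\alpha(\nu+\Delta)}.$$
The set $Y$ has at most $W$ tickets of each length, and $\rho_L\ge\mu(\nu)/(2W)$ for $L\le\nu$. Therefore,
$$|R_\nu-\tilde R_\nu|\le\frac{2W}{\mu(\nu)}\cdot2e^{-\alpha(\nu+\Delta)}=\frac{4We^{-\alpha\Delta}}{1-e^{-\alpha}}\le\frac{\alpha}{2W}\le\frac\alpha2\tilde R_\nu.\tag{2}$$
Here we used $e^{-\alpha\Delta}\le\alpha^2/(16W^2)$, $1-e^{-\alpha}\ge\alpha/2$, and $\tilde R_\nu\ge\eta\ge1/W$.

Applying (2) to both $\nu$ and $\nu'$, and then (1), yields
$$\frac{R_\nu}{R_{\nu'}}\le\frac{1+\alpha/2}{1-\alpha/2}\,e^{2\alpha}\le e^{4\alpha}=e^\epsilon.\qquad∎$$

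## B Proof of Security

*Proof of Theorem 7.1.* Exactness was shown in Section 5.2. Fix $C\in\mathcal Z$, and condition on all tickets of the honest parties. We describe a simulator that uses only the inputs of $C$ and $\mathrm{Leak}_C$.

*Distribution phase.* The simulator runs Protocol 1 for the members of $C$. For $i\notin C$ and $j\in C$, the leakage determines both the tickets sent from $i$ to $j$ and the length $L_{ij}$. The simulator shares blank rows on behalf of $i$ and delivers the corresponding prefixes. This has the correct distribution because the shares of $C$ are independent of the secret.

*Sessions.* A session with $C\subseteq O$ sends nothing to $C$. For every other $O$, all tickets with that set are known to the simulator. It therefore knows whether the session takes place and, if so, its capacity.

The committee $K$ is not in $\mathcal Z$, so $C\cap K$ is a proper subset of $K$. Its additive output shares are thus uniform and independent of the session's result. The simulator samples them and invokes the simulator from Section 2.3. Session inputs are fixed before any session begins, and sessions use independent coins. We may therefore replace their views one at a time while preserving the joint distribution with all output shares.

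*Final step.* The circuit and starting round are fixed, by Section 5.3. The simulator knows the inputs of $C$ to this step, and its output shares are again uniform. Fact 2.1 simulates the rest of the view.

The view is consequently a post-processing of $\mathrm{Leak}_C$ and the inputs of $C$. The sets $\mathcal T_i^C$ are independent, and inserting or deleting an honest record changes the law of only one of them. Theorem 6.1 completes the proof. ∎

*Proof of Theorem 7.2.* Oblivious transfer implies pseudorandom functions. We make three changes to the capped protocol.

1. Each party secret shares a fresh pseudorandom function key among all parties. It encrypts each row by XOR with the function's value at that row's position, and sends party $j$ the first $L_{ij}$ ciphertexts.
2. Session members also input their key shares. A row within the capacity is readable if at least one member holds its ciphertext.
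3. Sessions use the protocol of [11]. With perfectly correct oblivious transfer, it is perfectly correct and computationally secure against any proper subset of its participants.

By $Q^2$, each committee lies outside $\mathcal Z$. Its circuit can therefore reconstruct all keys, and no coalition contains the whole committee. Also by $Q^2$, the set $P\setminus(O^*\cup O_i)$ is nonempty, so the correctness proof goes through. The final division still uses Fact 2.1, with $K=P$.

A coalition's traffic is determined by its own tickets and $\mathrm{Leak}_C$, so it is $\epsilon$-DP. To simulate its view, fix the tickets and first replace the sessions and the final step by their simulations. The remaining view depends on an honest key only through ciphertexts, since the coalition's key shares are independent of that key. Pseudorandomness allows these ciphertexts to be replaced by uniform strings. The cost follows by the charging argument of Theorem 8.1(b). ∎

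## C Privacy of the Extended Selective Protocol

*Proof of Theorem 7.3.* Run Protocols 1 and 2 on the nodes' lists, with
$$\epsilon=\frac1t\ln\big(1+\sigma(1-r)\big).$$
Use the helper structure, or the threshold structure if $\ell>3c$. The function $f$ matches and recombines shares, removes dummies, and evaluates the statistic. Exactness follows from Theorem 7.1.

Fix a set $C$ of $c$ nodes. Let $N_{k,U}$ count the real and dummy pairs with key $k$ and recipient set $U$. Let $N^C$ consist of the entries for which $U$ meets $C$.

The coalition's collection view can be generated from $N^C$, because its shares and the delivery orders are uniform. The law of the honest tickets depends only on the list lengths, which are determined by $N$. By Theorem 7.1, the entire view is therefore a post-processing of $(N^C,\mathrm{Leak}_C)$.

Let $\pi$ and $\pi'$ be the laws of this pair before and after adding one real pair with key $k$. The total number of pairs with that key is a shifted geometric variable. Increasing its shift by one multiplies each probability by at most $1/(1-r)$. Given the totals for all keys, the two experiments produce the same law. Hence,
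$$\pi'\le\frac{\pi}{1-r}.$$

In the other direction, the recipients of the new pair avoid $C$ with probability $\sigma$, independently of all other pairs. In that event, $N^C$ is unchanged and $t$ honest lists each grow by one. Theorem 6.1 gives $\pi'\ge\sigma e^{-t\epsilon}\pi$, that is,
$$\pi\le\left(\frac1\sigma+1-r\right)\pi'.$$
Applying these bounds to at most $\lambda$ pairs proves $\epsilon_L$-DP for $C$.

For the dummy generator, condition on its collection-phase coins and on the recipient sets of all real pairs. One client changes the list lengths by at most $\lambda t$ in total. By Theorems 6.1 and 7.1, its privacy loss is at most $\lambda t\epsilon\le\epsilon_L$. ∎

## D Proofs of the Lower Bounds

Let $u$ be the transcript between $A$ and $B$, and let $h$ be the transcript between $H$ and $A\cup B$. Let $o\in G^3$ contain the sums of the output shares of the three groups. Write $\tau=(u,h,o)$.

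An execution produces $\tau$ exactly when each group's input and coins are consistent with $\tau$. Since the coins are independent, there are nonnegative functions $a_\tau,b_\tau$ such that
$$\Pr[\tau\mid x,y]=a_\tau(x)\,b_\tau(y).\tag{3}$$

*Proof of Theorem 9.1.* Fix $h$, and let $p$ be its probability on empty inputs. Let $\mathcal E$ be the set of triples $\tau$ with this $h$ whose output shares sum to $z$. For $x\in X$, put $p_x(\tau)=\Pr[\tau\mid x,x]$.

The view of $H$ determines $h$, and $(x,x)$ is $2n$ insertions away from the empty input. Privacy and correctness give
$$\sum_{\tau\in\mathcal E}p_x(\tau)\ge pe^{-2\epsilon n}-\gamma.\tag{4}$$
We may assume that the right side is positive, since otherwise the theorem is immediate.

Let $Q(u)$ be the probability of $u$ on empty inputs. The view of $A$ determines $u$, as does the view of $B$. Deleting $y$ using privacy against $A$, and then deleting $x$ using privacy against $B$, shows that $\Pr[u\mid x,y]\le e^{2\epsilon n}Q(u)$. In particular,
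$$p_x(\tau)\le e^{2\epsilon n}Q(u).\tag{5}$$
We may thus discard from $\mathcal E$ all triples with $Q(u)=0$.

For independent uniform $x,y\in X$, consider
$$I=\mathbb E_{x,y}\sum_{\tau\in\mathcal E}\sqrt{p_x(\tau)p_y(\tau)}=\sum_{\tau\in\mathcal E}\Big(\mathbb E_x\sqrt{p_x(\tau)}\Big)^2.$$

If $x\ne y$, every $\tau\in\mathcal E$ gives a wrong answer on both $(x,y)$ and $(y,x)$. By (3) and Cauchy–Schwarz,
$$\sum_{\tau\in\mathcal E}\sqrt{p_x(\tau)p_y(\tau)}=\sum_{\tau\in\mathcal E}\sqrt{\Pr[\tau\mid x,y]\Pr[\tau\mid y,x]}\le\gamma.$$
If $x=y$, the sum is at most one. Hence, $I\le\gamma+1/|X|$.

On the other hand, (5) gives $\sqrt{p_x(\tau)}\ge e^{-\epsilon n}p_x(\tau)/\sqrt{Q(u)}$. Exactly $|G|^2$ triples $o$ sum to $z$, so $\sum_{\tau\in\mathcal E}Q(u)\le|G|^2$. By Cauchy–Schwarz and (4),
$$I\ge e^{-2\epsilon n}\sum_{\tau\in\mathcal E}\frac{(\mathbb E_x\,p_x(\tau))^2}{Q(u)}\ge\frac{(pe^{-2\epsilon n}-\gamma)^2}{e^{2\epsilon n}|G|^2}.$$
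Combining the two bounds on $I$, we obtain
$$p\le e^{2\epsilon n}\Big(\gamma+|G|e^{\epsilon n}\sqrt{\gamma+1/|X|}\Big)\le2|G|e^{3\epsilon n}\sqrt{\gamma+1/|X|}.\qquad∎$$

*Proof of Theorem 9.3.* Suppose that $u$ costs at most $\beta$ bits with positive probability on empty inputs. This event is determined by the traffic of either side. Inserting records first on one side and then on the other shows that it has positive probability on every $(x,x)$.

For each $x\in X$, choose an outcome $\tau_x$ of positive probability on $(x,x)$ whose transcript costs at most $\beta$ bits. Its two output shares sum to $z$, so there are at most $2^{\beta+1}|G|$ possibilities for $\tau_x$. If $\tau_x=\tau_y$ for $x\ne y$, then (3) gives this outcome positive probability on $(x,y)$, contradicting exactness. Thus, $|X|\le2^{\beta+1}|G|$. ∎

**The case $\epsilon=0$.** Suppose that every single party belongs to $\mathcal Z$ and that a protocol is $0$-private. The transcript of a channel is determined by the view of either endpoint, so its law is the same on all inputs. A union bound over the channels gives a number $\beta$ such that, on every input, the total communication is at most $\beta$ with probability at least $1/2$. The last paragraph of the preceding proof, applied to any partition separating the two list holders, gives $|X|\le2^{\beta+1}|G|$ for an exact protocol. Equality of unbounded lists is therefore impossible with $\epsilon=0$, however many parties take part.
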